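# MDL Risk Bounds from Kraft's Inequality for Dependent Gaussian Features with Application to Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron and Cover's theory (BC theory) bounds the Rényi risk of a minimum description length (MDL) estimator by the redundancy of its code. Kawakita and Takeuchi extended this bound to random design. Their theorem is conditional on a typical set of features and assumes $\epsilon$-risk validity, which they verified for the column-normalized lasso with i.i.d. Gaussian features. We show that in Gaussian linear regression this hypothesis can be replaced by Kraft's inequality for the responses given the design, at the price of a constant factor in the penalty. No quantization or typical set is needed, and the risk is an unconditional expectation. The features may form any centered Gaussian process and may depend on past responses. As an application, least squares penalized by an arbitrary norm, at a level computed from the design, has risk at most its redundancy for every sample size and dimension. We also extend their lasso theorem, at its original penalty level, to dependent features and unconditional risk.

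## I. Introduction

BC theory [1] justifies the MDL principle by one inequality: the Rényi risk of the estimator selected by a two-stage code is at most the redundancy of that code. The original result concerns a countable model and a model description that does not depend on the features. Barron, Huang, Li and Luo [3] and Chatterjee and Barron [4] treated continuous parameters through *risk validity*, which compares the penalty with a quantized code. For regression, their argument applies to a fixed design.

Kawakita and Takeuchi [2] reached random design by requiring this comparison only on a typical set. Their theorem leaves three difficulties. First, the risk is conditioned on the typical set. Second, the hypothesis involves the unknown divergence and needs a quantization built for each penalty. They point out that codelength validity, which makes the penalized likelihood a code, does not imply it in general. Third, they verify the hypothesis only for a weighted $\ell_1$ penalty with i.i.d. Gaussian features.

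Later work has gone in other directions. Brinda and Klusowski [5] allow arbitrary penalties on countable models. Takeishi and Takeuchi [6] design quantized codes for regression, and Nembé [7] applies BC theory to a single trajectory. Both use countable codes fixed before the data are seen. Grünwald and Mehta [8] avoid quantization by means of a Shtarkov integral of tilted densities, which depends on the unknown distribution. Mourtada [9] characterizes the ordinary Shtarkov integral of Gaussian models with fixed design. Outside MDL, general norms are treated for i.i.d. samples in [10], [11]. Lasso bounds for time series assume stability or mixing [12], [13], or a specified unit-root structure [14], and give fast rates under sparsity in other losses.

We resolve the three difficulties for linear regression with jointly Gaussian features and noise. Here is a special case. Let $\ell(\theta|X)$ be any codelength valid penalty that depends on the design $X$ through a nondecreasing function of a seminorm of $X$. If $X$ is any centered Gaussian matrix independent of the noise, then the penalty $6(\ell+1)$ satisfies
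$$\text{risk}\le\text{redundancy}$$
for every Rényi order up to $2/3$. To our knowledge, no earlier result gives such a bound for general continuous penalties under unrestricted dependence between the samples.

The main tool is a new inequality, Lemma 2. It bounds a Shtarkov integral of tilted densities, of the kind used in [8], by the square of an averaged ordinary Shtarkov integral. Its proof combines the classical rotation of two independent Gaussian vectors, as in Fernique's theorem [15], with a computation of Sibson's information of order two [16].

Our results concern the Gaussian linear model, whereas the abstract theorem of [2] applies to any model in which its hypothesis can be checked. For lasso, our general theorem also needs a penalty a few times larger than that of [2]. Theorem 3 recovers their constants.

Section II describes the setting, and Section III recalls the bounds of [2]. Section IV states our results, which are proved in Section V. Section VI gives an explicit rate and two examples showing the limits of the results. Section VII concludes.

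## II. MDL Estimator with Dependent Features

We observe $y_i=x_i^T\theta^*+z_i$ for $i=1,\dots,n$, where $x_i\in\mathbb R^p$. In matrix form, $Y=X\theta^*+Z$, and $X_j$ denotes the $j$th column of $X$. All our theorems assume the following.

**Condition 1.** The entries of $(X,Z)$ are jointly Gaussian with mean zero. Each $z_i$ has known variance $\sigma^2>0$ and is independent of $(x_1,\dots,x_i,z_1,\dots,z_{i-1})$.

The covariance of the $np$ entries of $X$ is unknown and may be singular. We call the design *exogenous* if $X$ is independent of $Z$. Otherwise it has *feedback*. An autoregression with centered Gaussian initial values is an example with feedback, wherever its roots lie.

Let $\Theta\subset\mathbb R^p$ be a nonempty Borel set, not necessarily containing $\theta^*$. Put $p_\theta=\prod_iN(y_i|x_i^T\theta,\sigma^2)$ and $p_*=p_{\theta^*}$. A penalty is a Borel function $L(\theta|X)\ge0$. Suprema over $\theta$ below are then universally measurable. The estimator $\hat\theta$ is a measurable minimizer of $-\log p_\theta+L(\theta|X)$, which we assume to exist. As in [2], its *regret* is
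$$\mathrm{Reg}=\min_{\theta\in\Theta}\Big\{\log\frac{p_*}{p_\theta}+L(\theta|X)\Big\},$$
and its *redundancy* is $E\,\mathrm{Reg}$. The latter is well defined because $\mathrm{Reg}\ge-\|Z\|_2^2/(2\sigma^2)$. Since $E[z_ix_i]=0$,
$$E\,\mathrm{Reg}\le\inf_{\theta\in\Theta}\Big\{\frac{E\|X(\theta-\theta^*)\|_2^2}{2\sigma^2}+EL(\theta|X)\Big\}.\tag{1}$$

The loss is the $n$-sample Rényi divergence used in [2],
$$d_\lambda(\theta)=-\frac1{1-\lambda}\log E\Big(\frac{p_\theta}{p_*}\Big)^{1-\lambda},\qquad0<\lambda<1.$$
It is nonnegative and nondecreasing in $\lambda$. For an exogenous design, integrating over $Z$ and then over $X$ gives
$$d_\lambda(\theta)=\frac1{2(1-\lambda)}\log\det\Big(I+\frac{\lambda(1-\lambda)}{\sigma^2}\,\mathrm{Cov}\big(X(\theta-\theta^*)\big)\Big).\tag{2}$$

For a penalty $\ell$, a fixed matrix $X$ and $s>0$, define the *Kraft integral*
$$K_s(\ell|X)=\int_{\mathbb R^n}\sup_{\theta\in\Theta}N(y|X\theta,s^2I)\,e^{-\ell(\theta|X)}\,dy.$$
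The condition $K_\sigma(\ell|X)\le1$ is Kraft's inequality for the penalized likelihood with $X$ held fixed. Codelength validity implies it [2, Section IV-A]. The integral is nonincreasing in $s$, because increasing $s$ convolves each density with the same Gaussian, and a supremum of convolutions is at most the convolution of the supremum.

## III. Barron and Cover's Theory in Random Design

From now on, $\beta\in(0,1)$, $\lambda\in(0,1-\beta]$ and $\tau>0$. Write
$$F^\theta=d_\lambda(\theta)-\log\frac{p_*}{p_\theta},\qquad\text{so that}\qquad d_\lambda(\hat\theta)-\mathrm{Reg}=F^{\hat\theta}-L(\hat\theta|X).\tag{3}$$
BC theory rests on the fact that $Ee^{\beta F^\theta}\le1$ for each fixed $\theta$.

Let $A_\epsilon$ be a set of designs of probability $P_\epsilon>0$. A penalty is *$\epsilon$-risk valid* if there are a countable set $\widetilde\Theta\subset\Theta$ and a function $\tilde L$, both independent of $X$, such that $\sum_{\tilde\theta}e^{-\beta\tilde L(\tilde\theta)}\le1$ and
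$$\sup_{\theta\in\Theta}\{F^\theta-L(\theta|X)\}\le\sup_{\tilde\theta\in\widetilde\Theta}\{F^{\tilde\theta}-\tilde L(\tilde\theta)\}\quad\text{for all }X\in A_\epsilon\text{ and all }Y.\tag{4}$$
Summing over $\widetilde\Theta$ gives $E[1_{A_\epsilon}\exp(\beta\sup_\theta\{F^\theta-L\})]\le1$. Jensen's and Markov's inequalities then yield the main theorems of [2]:
$$E[d_\lambda(\hat\theta)\mid A_\epsilon]\le E[\mathrm{Reg}\mid A_\epsilon]+\frac1\beta\log\frac1{P_\epsilon},\tag{5}$$
$$\Pr\big(d_\lambda(\hat\theta)-\mathrm{Reg}\ge n\tau\big)\le e^{-n\tau\beta}+1-P_\epsilon.\tag{6}$$

Put $w_j=\|X_j\|_2/\sqrt n$ and $\|\theta\|_{w,1}=\sum_jw_j|\theta_j|$. For i.i.d. centered Gaussian features, [2] proves that $\mu_1\|\theta\|_{w,1}+\mu_2$ is $\epsilon$-risk valid when
$$\mu_1\ge\sqrt{\frac{n\log4p}{\beta\sigma^2(1-\epsilon)}\cdot\frac{\lambda+8\sqrt{1-\epsilon^2}}4},\qquad\mu_2\ge\frac{\log2}\beta.\tag{7}$$
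Here $0<\epsilon<1$, $w_j^*=(Ew_j^2)^{1/2}$, and
$$A_\epsilon=\{X:\ 1-\epsilon\le(w_j/w_j^*)^2\le1+\epsilon\text{ for all }j\}.\tag{8}$$
For dependent features this set need not be typical. If a column is a random walk, $w_j/w_j^*$ has a nondegenerate limit law, and $P_\epsilon$ does not tend to one.

## IV. Main Results

### A. Risk Bounds from Kraft's Inequality

We begin with penalties that do not depend on the design. For these, only the average of the Kraft integral matters.

**Theorem 1.** Let the design be exogenous, and let $L(\theta)$ be any penalty with $K:=E\,K_\sigma(\beta L/2\,|X)<\infty$. Then
$$E\exp\Big(\beta\sup_{\theta\in\Theta}\{F^\theta-L(\theta)\}\Big)\le K^2.\tag{9}$$
Consequently,
$$E\,d_\lambda(\hat\theta)\le E\,\mathrm{Reg}+\frac2\beta\log K,\tag{10}$$
and $\Pr(d_\lambda(\hat\theta)-\mathrm{Reg}\ge n\tau)\le K^2e^{-n\tau\beta}$.

Neither $\Theta$ nor $L$ needs to be convex. If $L=0$ and $\theta^*\in\Theta$, the regret is nonpositive. The risk of maximum likelihood is then at most $2/\beta$ times the logarithm of the mean Shtarkov integral.

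Next we allow the penalty to depend on the design.

**Definition 1.** Let $W_1,\dots,W_m$ be seminorms on $\mathbb R^{n\times p}$. A penalty is *tuned by* $W_1,\dots,W_m$ if $L(\theta|X')\le L(\theta|X)$ for all $\theta$ whenever $W_k(X')\le W_k(X)$ for all $k$.

For example, the penalty of [2] is tuned by the $p$ column norms. Given $a\ge1$, put
$$\kappa=\begin{cases}1&\text{(exogenous design)},\\(1-\beta)^{-1/2}&\text{(feedback)},\end{cases}\qquad c=\frac1{\sqrt2}+a\kappa,\qquad s=\frac\sigma{c\sqrt\beta}.\tag{11}$$

**Theorem 2 (risk and regret bounds).** Let $L$ be tuned by $W_1,\dots,W_m$, and suppose that
$$K_s(\beta L/2\,|X)\le1\quad\text{for every }X\in\mathbb R^{n\times p}.\tag{12}$$
Let $\pi_k$ be the distribution function of $W_k(X)$, and put $\Delta=-\sum_k\log\pi_k(aW_k(X))$. Then $E\Delta\le m$ and
$$E\exp\Big(\beta\sup_{\theta\in\Theta}\{F^\theta-L(\theta|X)\}-2\Delta\Big)\le1.\tag{13}$$
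Consequently,
$$E\,d_\lambda(\hat\theta)\le E\,\mathrm{Reg}+\frac2\beta E\Delta\le E\,\mathrm{Reg}+\frac{2m}\beta,\tag{14}$$
$$\Pr\big(d_\lambda(\hat\theta)-\mathrm{Reg}\ge n\tau\big)\le(m+1)\exp\Big(-\frac{n\tau\beta}{2m+1}\Big).\tag{15}$$

Unlike (4), condition (12) involves no divergence, no true parameter and no covariance of the features. When $\beta c^2\le1$ we have $s\ge\sigma$, so (12) follows from Kraft's inequality for $\beta L/2$ at the true noise level. With $a=1$, this covers $\beta\le1/3$ for exogenous designs and $\beta\le1/4$ with feedback.

Adding a constant to the penalty leaves $\hat\theta$ unchanged and absorbs the last term of (14). Thus, if $\ell$ is codelength valid and tuned by $m$ seminorms, the exact BC inequality $E\,d_\lambda(\hat\theta)\le E\,\mathrm{Reg}$ holds

- for $L=6(\ell+m)$ and $\lambda\le2/3$ under every exogenous design;
- for $L=8(\ell+m)$ and $\lambda\le3/4$ under every design satisfying Condition 1.

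### B. Risk Bounds of Lasso and Other Norm Penalties

For norm penalties, condition (12) reduces to a bound on a Gaussian width. Below, $\zeta\sim N(0,I_n)$ is independent of the data.

**Lemma 1.** Fix $X$, and let $\nu$ be a seminorm on $\mathbb R^p$ with $E_\zeta\sup_{\nu(\theta)\le1}\zeta^TX\theta\le1$. Then $K_s(t\nu/s\,|X)\le t/(t-1)$ for all $s>0$ and $t>1$.

**Corollary 1 (arbitrary norm).** Let $\|\cdot\|$ be any norm on $\mathbb R^p$. Let $W$ be a seminorm with $W(X)\ge E_\zeta\sup_{\|\theta\|\le1}\zeta^TX\theta$ for all $X$; equality is an admissible choice. Put
$$L(\theta|X)=\frac{\mu\,W(X)}{\sigma\sqrt\beta}\,\|\theta\|+\frac6\beta.$$
Assume $\mu\ge4$ for an exogenous design, or $\mu\ge5$ and $\beta\le1/2$ with feedback. Then, for all $n$ and $p$,
$$E\,d_\lambda(\hat\theta)\le E\,\mathrm{Reg},\qquad\Pr\big(d_\lambda(\hat\theta)-\mathrm{Reg}\ge n\tau\big)\le2e^{-n\tau\beta/3}.$$

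Lemma 1 also gives $K_\sigma(L|X)\le1$. For exogenous designs, $E\,\mathrm{Reg}$ is therefore the redundancy of an actual code. The corollary covers group lasso, sorted $\ell_1$ norms and the nuclear norm. With
$$W(X)=\sqrt{2\log2p}\,\max_j\|X_j\|_2\tag{16}$$
it covers the ordinary lasso without column normalization, which [2] does not treat.

The column-normalized lasso has $m=p$, so we need a better estimate of $E\Delta$. Assume that each $\Gamma_j=\mathrm{Cov}(X_j)$ is nonzero, and define the *effective sample size*
$$n_j=\mathrm{Tr}\,\Gamma_j/\|\Gamma_j\|_{\rm op}.$$
For i.i.d. features, $n_j=n$. For a stationary column whose autocorrelation at lag $k$ is $O(k^{-\alpha})$ with $0<\alpha<1$, $n_j$ is at least of order $n^\alpha$.

**Corollary 2 (column-normalized lasso).** Let $a\ge1$ and $t>1$, and let $L=\mu_1\|\theta\|_{w,1}+\mu_2$ with
$$\mu_1\ge2ct\sqrt{\frac{2n\log2p}{\beta\sigma^2}},\qquad\mu_2\ge\frac2\beta\log\frac t{t-1}.$$
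Then (12) holds and, with or without feedback,
$$E\,d_\lambda(\hat\theta)\le E\,\mathrm{Reg}+\frac4\beta\sum_{j=1}^p\Big(\frac{2a}{1+a^2}\Big)^{n_j/2}.$$

Inequality (13) is uniform in $\theta$, so it also controls estimators defined by a smaller penalty. This lets us return to the exact estimator of [2].

**Theorem 3 (lasso at the original level).** Let the design be exogenous with every $\Gamma_j\ne0$, and let $\Theta=\mathbb R^p$. Let $L=\mu_1\|\theta\|_{w,1}+\mu_2$ satisfy (7). Then (4) holds on the set (8), so (5) and (6) hold whenever $P_\epsilon>0$. Moreover,
$$q:=1-P_\epsilon\le2\sum_{j=1}^p\exp\Big(-\frac{n_j}2\big(\epsilon-\log(1+\epsilon)\big)\Big),\tag{17}$$
and the unconditional risk satisfies
$$E\,d_\lambda(\hat\theta)\le E\,\mathrm{Reg}+5\sqrt q\,\Big(\mu_1\|\theta^*\|_{w^*,1}+\mu_2+n+\frac p\beta\Big).\tag{18}$$

For i.i.d. features, the first part is the lasso theorem of [2], with $P_\epsilon$ estimated by the union bound.

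## V. Proofs of Theorems, Lemmas and Corollaries

We write $\varphi$ for the standard Gaussian density in any dimension. The published facts (G1)–(G4) used below are stated in the Appendix.

### A. An Inequality between Shtarkov Integrals

**Lemma 2.** Let $g$ be a standard Gaussian vector. For $\theta\in\Theta$, let $A_\theta$ be a matrix with $n$ rows and let $v_\theta(g)\ge0$, both Borel in their arguments. Put
$$D_\theta=\det(I+A_\theta A_\theta^T)^{1/2},\qquad S_\theta=2I-(I+A_\theta^TA_\theta)^{-1},$$
$$\bar v_\theta(g)=E_{h\sim N(0,S_\theta)}\sqrt{v_\theta(g_+)v_\theta(g_-)},\qquad g_\pm=\frac{h\pm g}{\sqrt2}.$$
Then
$$E\sup_\theta D_\theta\,e^{-\|A_\theta g\|_2^2/2}\,\bar v_\theta(g)^2\le\Big(E\int_{\mathbb R^n}\sup_\theta\varphi(u-A_\theta g)\,v_\theta(g)\,du\Big)^2.\tag{19}$$

*Proof.* Define
$$b(u,g)=\sup_\theta\varphi(u-A_\theta g)v_\theta(g),\qquad r(u,g)=E_{h\sim N(0,I)}\big[b(u,g_+)b(u,g_-)\big],$$
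and $G(g)=\int\sqrt{r(u,g)}\,du$. If $g$ and $h$ are independent standard Gaussian vectors, so are $g_+$ and $g_-$. Hence $E\,r(u,g)=(E\,b(u,g))^2$. Minkowski's integral inequality gives
$$\big(E\,G(g)^2\big)^{1/2}\le\int\big(E\,r(u,g)\big)^{1/2}du=E\int b(u,g)\,du.\tag{20}$$

It remains to bound $G(g)$ from below. Fix $g$ and $\theta$, and drop the index $\theta$. By the parallelogram law,
$$\varphi(u-Ag_+)\,\varphi(u-Ag_-)=e^{-\|Ag\|_2^2/2}\,\varphi(u-Ah/\sqrt2)^2.\tag{21}$$
Put $C=(I+A^TA)^{-1}$ and
$$f(u)=N(u|0,I+AA^T),\qquad f(h|u)=N(h|\sqrt2\,CA^Tu,\,C).$$
Completing the square, with $(I+AA^T)^{-1}+ACA^T=I$ and $\det C=D^{-2}$, gives
$$\varphi(h)\,\varphi(u-Ah/\sqrt2)^2=D\,f(u)^2f(h|u).\tag{22}$$
Bound both suprema in $r$ from below by their values at $\theta$. By (21) and (22),
$$r(u,g)\ge D\,e^{-\|Ag\|_2^2/2}f(u)^2\int v(g_+)v(g_-)f(h|u)\,dh.$$
Take square roots, apply Jensen's inequality to $f(h|u)$, and integrate over $u$:
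$$G(g)\ge D^{1/2}e^{-\|Ag\|_2^2/4}\iint\sqrt{v(g_+)v(g_-)}\,f(h|u)f(u)\,dh\,du.$$
Under $f(h|u)f(u)$, the vector $h$ is centered Gaussian with covariance
$$C+2CA^T(I+AA^T)AC=C+2A^TAC=2I-C=S.$$
The double integral is therefore $\bar v(g)$. Since $G$ does not depend on $\theta$, we may square, take the supremum over $\theta$, and apply (20). ∎

### B. Change of Measure

Since $F^\theta$ is nondecreasing in $\lambda$, it suffices to prove (9) and (13) for $\lambda=1-\beta$. Let $P$ be the law of $(X,Z)$, and define a probability measure $Q$ by
$$\frac{dQ}{dP}=(1-\beta)^{n/2}\exp\Big(\frac{\beta\|Z\|_2^2}{2\sigma^2}\Big).$$
By Condition 1, $Z\sim N(0,\sigma^2I)$ and $X=X_0+T(Z)$, where $T$ is linear and $X_0$ is centered Gaussian and independent of $Z$. For an exogenous design, $T=0$. Passing to $Q$ preserves the law of $X_0$ and its independence from $Z$, and divides the covariance of $Z$ by $1-\beta$. Thus $Q$ is centered Gaussian and, regarding $X$ as a vector,
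$$\mathrm{Cov}_Q(X)\preceq\kappa^2\,\mathrm{Cov}_P(X).\tag{23}$$
For an exogenous design, $X$ has the same law under $P$ and $Q$.

Put $V_\theta=\sqrt\beta\,(Y-X\theta)/\sigma$. Then
$$e^{\beta F^\theta}=\frac{(p_\theta/p_*)^\beta}{E_P(p_\theta/p_*)^\beta}=\frac{dQ}{dP}\cdot\frac{e^{-\|V_\theta\|_2^2/2}}{E_Q\,e^{-\|V_\theta\|_2^2/2}}.$$
Represent $Q$ as the law of a linear image $(X(g),Z(g))$ of a standard Gaussian vector $g$. Then $V_\theta=A_\theta g$ for a deterministic matrix $A_\theta$, and the last denominator is $1/D_\theta$. For every Borel function $J\ge0$, therefore,
$$E_P\sup_\theta e^{\beta F^\theta-J(\theta,X)}=E\sup_\theta D_\theta\,e^{-\|A_\theta g\|_2^2/2}\,e^{-J(\theta,X(g))}.\tag{24}$$
The substitution $u=\sqrt\beta\,(Y-y)/\sigma$ also gives
$$\int\sup_\theta\varphi(u-A_\theta g)v_\theta(g)\,du=\int\sup_\theta N\Big(y\,\Big|\,X(g)\theta,\frac{\sigma^2}\beta I\Big)v_\theta(g)\,dy.\tag{25}$$

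### C. Proof of Theorem 1

Take the constant weights $v_\theta=e^{-\beta L(\theta)/2}$, so that $\bar v_\theta^2=e^{-\beta L(\theta)}$. The integral (25) equals $K_{\sigma/\sqrt\beta}(\beta L/2\,|X(g))$, which is at most $K_\sigma(\beta L/2\,|X(g))$. Since $X(g)$ has the original law of $X$, Lemma 2 and (24) give (9). The risk and regret bounds follow from (3) by Jensen's and Markov's inequalities. ∎

### D. Proof of Theorem 2

Put $\ell=\beta L/2$ and $v_\theta(g)=\exp(-\ell(\theta\,|\,X(g)/c))$. After the substitution $y=cy'$, the integral (25) equals $K_s(\ell\,|\,X(g)/c)$. By (12), the right side of (19) is at most one.

We now bound $\bar v_\theta(g)$ from below. Fix $g$ and $\theta$, and write $t_k=W_k(X(g))$. Let $h\sim N(0,S_\theta)$, and consider the event
$$\mathcal B=\{W_k(X(h))\le\sqrt2\,\kappa a\,t_k\text{ for all }k\}.$$
Since $S_\theta\preceq2I$, (23) shows that the covariance of $X(h)/(\sqrt2\kappa)$ is at most $\mathrm{Cov}_P(X)$. Sublevel sets of seminorms are closed, symmetric and convex. Facts (G1) and (G2) therefore give
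$$\Pr(\mathcal B)\ge P\big(W_k(X)\le at_k\text{ for all }k\big)\ge\prod_k\pi_k(at_k)=e^{-\Delta},$$
where $\Delta$ is evaluated at $X(g)$. On $\mathcal B$, the triangle inequality gives
$$W_k\big(X(g_\pm)/c\big)\le\frac{\sqrt2\,\kappa a\,t_k+t_k}{\sqrt2\,c}=t_k.$$
By Definition 1, $v_\theta(g_\pm)\ge e^{-\ell(\theta|X(g))}$ on $\mathcal B$. Hence
$$\bar v_\theta(g)^2\ge\exp\big(-\beta L(\theta|X(g))-2\Delta\big).$$
Lemma 2 and (24) now prove (13).

Write $\Delta=\sum_k\Delta_k$ with $\Delta_k=-\log\pi_k(aW_k(X))$. Since $a\ge1$ and $\pi_k$ is the distribution function of $W_k(X)$,
$$\Pr(\Delta_k\ge x)\le\Pr\big(\pi_k(W_k(X))\le e^{-x}\big)\le e^{-x}.\tag{26}$$
In particular, $E\Delta_k\le1$ and $E\Delta_k^2\le2$.

Let $\xi$ be the exponent in (13). Then $E\xi\le0$ and $\Pr(\xi\ge x)\le e^{-x}$. By (3),
$$\beta\big(d_\lambda(\hat\theta)-\mathrm{Reg}\big)\le\xi+2\Delta.$$
Taking expectations gives (14). If the right side is at least $n\tau\beta$, then one of $\xi,\Delta_1,\dots,\Delta_m$ is at least $n\tau\beta/(2m+1)$. This gives (15). ∎

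### E. Proofs of Lemma 1 and Corollary 1

The closure of $\{X\theta:\nu(\theta)\le1\}$ is convex and symmetric. Its Gaussian width is at most one, so it is compact. By (G3), for $r>0$,
$$\int\sup_{\nu(\theta)\le sr}N(y|X\theta,s^2I)\,dy\le e^r.$$
Now write $e^{-t\nu(\theta)/s}=\int_0^\infty te^{-tr}\,1\{\nu(\theta)\le sr\}\,dr$ and move the supremum inside this integral. We obtain
$$K_s(t\nu/s\,|X)\le\int_0^\infty te^{-tr}e^r\,dr=\frac t{t-1},$$
which proves Lemma 1.

For Corollary 1, take $a=1$, $\nu(\theta)=W(X)\|\theta\|$ and $L'=L-2/\beta$. Then $\beta L'/2=t\nu/s+2$ with $t=\mu/(2c)$. For an exogenous design, $t\ge4/(2+\sqrt2)$. With feedback and $\beta\le1/2$, $t\ge5/(3\sqrt2)$. In both cases $t>1.17$, so $t/(t-1)<7<e^2$. Thus $L'$ satisfies (12) and is tuned by one seminorm. Apply (14) and (15) to $L'$, whose regret is smaller than that of $L$ by exactly $2/\beta$. ∎

### F. Proof of Corollary 2

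The seminorm $\nu(\theta)=\sqrt{2n\log2p}\,\|\theta\|_{w,1}$ satisfies the hypothesis of Lemma 1, because the expected maximum absolute value of at most $p$ standard Gaussian variables is at most $\sqrt{2\log2p}$. Since $\beta L/2\ge t\nu/s+\log(t/(t-1))$, condition (12) holds. We apply Theorem 2 with $W_j(X)=\|X_j\|_2$.

Let $\gamma_i\in[0,1]$ be the eigenvalues of $\Gamma_j/\|\Gamma_j\|_{\rm op}$, so that $\sum_i\gamma_i=n_j$. Put $R_j=\|X_j\|_2^2/\|\Gamma_j\|_{\rm op}$. For every real $x<1$, concavity of the logarithm gives $1-\gamma_ix\ge(1-x)^{\gamma_i}$. Hence
$$Ee^{xR_j/2}=\prod_i(1-\gamma_ix)^{-1/2}\le(1-x)^{-n_j/2}.\tag{27}$$
Let $R_j'$ be an independent copy of $R_j$. Chernoff's bound with $x=(a^2-1)/(2a^2)$ gives
$$\eta:=\Pr(R_j'>a^2R_j)\le\big((1-x)(1+a^2x)\big)^{-n_j/2}=\Big(\frac{2a}{1+a^2}\Big)^{n_j}.$$
The variable $U=\pi_j(aW_j(X))$ satisfies $\Pr(U\le u)\le u$ by (26). It also satisfies $\int_0^1\Pr(U\le u)\,du=E(1-U)=\eta$. Splitting the next integral at $\sqrt\eta$, we get
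$$E\Delta_j=\int_0^1\Pr(U\le u)\,\frac{du}u\le2\sqrt\eta.$$
Substitution into (14) completes the proof. ∎

### G. Proof of Theorem 3

*Step 1: curvature of the loss.* We extend the Hessian bound of [2] to dependent features. Write
$$\frac{\sqrt{\lambda(1-\lambda)}}\sigma\,X(\theta-\theta^*)=B_\theta g,$$
where $g$ is standard Gaussian and $B_\theta$ is affine in $\theta$. The even function $\psi(x)=\frac12\log(1+x^2)+x^2/16$ vanishes at zero. It is convex, since
$$\psi''(x)=\frac{(x^2-3)^2}{8(1+x^2)^2}.$$
The nonzero eigenvalues of the block matrix below are plus and minus the nonzero singular values of $B_\theta$. By (2),
$$(1-\lambda)\Big(d_\lambda(\theta)+\frac\lambda{16\sigma^2}E\|X(\theta-\theta^*)\|_2^2\Big)=\frac12\mathrm{Tr}\,\psi\begin{pmatrix}0&B_\theta\\B_\theta^T&0\end{pmatrix}.\tag{28}$$
This is convex in $\theta$ by (G4).

*Step 2: quantization.* We use the random rounding of [4], as adapted in [2]. For $\delta>0$, let $\widetilde\Theta=\prod_j(\delta/w_j^*)\mathbb Z$ and
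$$\beta\tilde L(\tilde\theta)=\delta^{-1}\|\tilde\theta\|_{w^*,1}\log4p+\log2.$$
At most $(2p)^k$ integer vectors have $\ell_1$ norm $k$, so $\sum e^{-\beta\tilde L}\le1$.

Round the coordinates of $\theta$ independently to neighboring grid points, preserving their means. Then $E|\tilde\theta_j|=|\theta_j|$ and $\mathrm{Var}(\tilde\theta_j)\le\delta|\theta_j|/w_j^*$. Apply Jensen's inequality to (28) and expand the quadratic log-likelihood. For $X\in A_\epsilon$ and every $Y$,
$$\begin{aligned}E_{\tilde\theta}\big[F^\theta-F^{\tilde\theta}+\tilde L(\tilde\theta)\big]&\le\sum_j\Big(\frac{n\lambda w_j^{*2}}{16\sigma^2}+\frac{nw_j^2}{2\sigma^2}\Big)\frac{\delta|\theta_j|}{w_j^*}+\frac{\log4p}{\beta\delta}\|\theta\|_{w^*,1}+\frac{\log2}\beta\\&\le\Big(\frac{\delta n(\lambda+8\sqrt{1-\epsilon^2})}{16\sigma^2}+\frac{\log4p}{\beta\delta}\Big)\frac{\|\theta\|_{w,1}}{\sqrt{1-\epsilon}}+\frac{\log2}\beta.\end{aligned}$$
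The minimizing $\delta$ does not depend on $\theta$ or on the data. For this $\delta$, the last line is at most $L(\theta|X)$ by (7). This proves (4).

*Step 3: probability of the typical set.* We have $(w_j/w_j^*)^2=R_j/n_j$. Apply Chernoff's bound and (27) with $x=\epsilon/(1+\epsilon)$ and $x=-\epsilon/(1-\epsilon)$. The upper and lower tails are at most $((1+\epsilon)e^{-\epsilon})^{n_j/2}$ and $((1-\epsilon)e^\epsilon)^{n_j/2}$, respectively. The second bound is the smaller, and (17) follows.

*Step 4: the atypical set.* Let $L'$ be the smallest penalty allowed in Corollary 2 for $a=1$ and $t=4/(2+\sqrt2)$. Then
$$L'\le4\sqrt{\frac{2n\log2p}{\beta\sigma^2}}\,\|\theta\|_{w,1}+\frac4\beta\le6L,$$
because (7) implies $\mu_1^2\ge2n\log(4p)/(\beta\sigma^2)$ and $6\mu_2\ge4/\beta$. Let $\xi$ be the exponent in (13) for $L'$. By (3) and the minimizing property of $\hat\theta$,
$$d_\lambda(\hat\theta)-\mathrm{Reg}\le5L(\hat\theta|X)+\frac{\xi+2\Delta}\beta,\qquad L(\hat\theta|X)\le L(\theta^*|X)+\frac{\|Z\|_2^2}{2\sigma^2}.$$
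Let $\chi$ be the indicator of $X\notin A_\epsilon$, and put $L^*=\mu_1\|\theta^*\|_{w^*,1}+\mu_2$. The Cauchy–Schwarz inequality gives
$$E[\chi L(\theta^*|X)]\le\sqrt q\,L^*,\qquad E[\chi\Delta]\le p\sqrt{2q}.$$
Exogeneity gives $E[\chi\|Z\|_2^2]=qn\sigma^2$. Jensen's inequality and $Ee^\xi\le1$ give $E[\chi\xi]\le q\log(1/q)$.

By (5), the typical set contributes at most $\beta^{-1}P_\epsilon\log(1/P_\epsilon)\le q/\beta$ to $E[d_\lambda(\hat\theta)-\mathrm{Reg}]$. Using $q+q\log(1/q)\le2\sqrt q$, we conclude that
$$E[d_\lambda(\hat\theta)-\mathrm{Reg}]\le5\sqrt q\,L^*+\frac{5qn}2+\frac{(2+2\sqrt2\,p)\sqrt q}\beta.$$
This implies (18). ∎

## VI. Examples

### A. A Rate for Lasso without Mixing

Let the design be exogenous, with $\mathrm{Var}(x_{ij})\le1$ and $\mathrm{Cov}(x_i|x_1,\dots,x_{i-1})\succeq\Sigma_0$ for all $i,j$, where $\Sigma_0$ is positive semidefinite. Take $\Theta=\mathbb R^p$ and $\lambda=\beta=1/2$.

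The matrix in (2) is the covariance of the variables $\zeta_i+x_i^T(\theta-\theta^*)/(2\sigma)$. Its determinant is the product of their successive conditional variances. Conditioning on all earlier $x$'s and $\zeta$'s can only reduce these variances, so
$$d_{1/2}(\theta)\ge n\log\Big(1+\frac{(\theta-\theta^*)^T\Sigma_0(\theta-\theta^*)}{4\sigma^2}\Big).$$
The right side is exactly the loss for i.i.d. features with covariance $\Sigma_0$.

Put $\Lambda=\max_j\|\Gamma_j\|_{\rm op}\le n$. Gaussian concentration gives $E\max_j\|X_j\|_2\le\sqrt n+\sqrt{2\Lambda\log p}$. For the ordinary lasso with $\mu=4$ and (16), Corollary 1 and (1) yield
$$E\log\Big(1+\frac{(\hat\theta-\theta^*)^T\Sigma_0(\hat\theta-\theta^*)}{4\sigma^2}\Big)\le\frac{8\|\theta^*\|_1}\sigma\sqrt{\frac{\log2p}n}\Big(1+\sqrt{\frac{2\Lambda\log p}n}\Big)+\frac{12}n.$$
This is the i.i.d. rate of [2] whenever $\Lambda\log p=O(n)$. Arbitrary dependence costs at most a further factor of order $\sqrt{\log p}$.

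### B. The Constant in Theorem 1

The factor $2/\beta$ in (10) cannot be replaced by a number smaller than $1/\beta$. Take $n=1$, $p=2$, $\sigma=1$, $x\sim N(0,I_2)$, $\theta^*=0$, $L=0$ and $\lambda=1-\beta$. Let $\Theta$ be the circle of radius $M$ about the origin.

Some $\theta\in\Theta$ is orthogonal to $x$, so $\mathrm{Reg}\le0$. The means $x^T\theta$ fill an interval of length $2M\|x\|_2$, so
$$K=1+2M\,E\|x\|_2/\sqrt{2\pi}=1+M.$$
By (2), every $\theta\in\Theta$ has loss $(2\beta)^{-1}\log(1+\lambda\beta M^2)$. The ratio of this loss to $\log K$ tends to $1/\beta$ as $M\to\infty$.

### C. The Assumption on the Features

Without Condition 1, (10) can fail with any constant in place of $2/\beta$. Take $n=1$, $\sigma=1$, $\theta^*=0$ and $L=0$, and let $\Theta$ consist of the $p\ge2$ coordinate vectors. Let the coordinates $x_{1j}$ be independent $N(M,1)$ variables with $M=\sqrt{\log p}$, independent of the noise.

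A Gaussian integral shows that every $\theta\in\Theta$ has
$$d_\lambda(\theta)\ge\frac{\lambda M^2}{2(1+\lambda(1-\lambda))}\ge\frac{2\lambda}5\log p.$$
On the other hand,
$$K\le1+E\big(\max_jx_{1j}-\min_jx_{1j}\big)/\sqrt{2\pi}\le1+2M.$$
Since $\Pr(|x_{1j}|\le1)\ge(2\pi p)^{-1/2}$, we also have
$$2E\,\mathrm{Reg}\le E\min_jx_{1j}^2\le1+(1+M^2)e^{-(p-1)/\sqrt{2\pi p}}=O(1).$$
The risk is thus at least of order $\log p$, while the right side of (10) is at most of order $\log\log p$. Multiplying the feature vector by an independent random sign changes none of these estimates. The bound therefore fails both for noncentered Gaussian features and for a centered mixture of two Gaussians.

## VII. Conclusion

In linear regression with centered Gaussian features, Kraft's inequality yields the BC risk bound after the penalty is enlarged by a constant factor. This removes risk validity, the typical set and independence of the samples from the analysis of [2], and it applies to every norm penalty. For the estimator of [2] itself, it gives an unconditional risk bound under dependent features. The best constant in (10) lies between $1/\beta$ and $2/\beta$, and we have not determined it. Like other BC bounds, ours do not reach the Kullback–Leibler divergence.

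## Appendix: Inequalities Used in the Proofs

**(G1) Anderson's inequality [17].** If $U$ and $V$ are centered Gaussian vectors with $\mathrm{Cov}(U)\preceq\mathrm{Cov}(V)$, then $\Pr(U\in C)\ge\Pr(V\in C)$ for every closed convex set $C=-C$.

**(G2) Gaussian correlation inequality [18].** If $V$ is a centered Gaussian vector and $C_1,\dots,C_m$ are closed convex sets with $C_k=-C_k$, then $\Pr(V\in\bigcap_kC_k)\ge\prod_k\Pr(V\in C_k)$.

**(G3) McMullen's inequality [19]; see also [20], [9].** For every nonempty compact convex set $C\subset\mathbb R^n$,
$$\int\sup_{v\in C}\varphi(u-v)\,du\le\exp\Big(E\sup_{v\in C}\zeta^Tv\Big).$$

**(G4) Convexity of trace functions [21].** If $\psi:\mathbb R\to\mathbb R$ is convex, then $H\mapsto\mathrm{Tr}\,\psi(H)$ is convex on real symmetric matrices.
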